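\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{A Stochastic Quasi-Newton Method Attains the Optimal Asymptotic Constant by Reusing Its Correction Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byrd, Hansen, Nocedal and Singer bounded the expected optimality gap of their limited memory stochastic quasi-Newton method by $Q/k$. Their constant exceeds the Cram\'er--Rao constant by at least the condition number of the problem times the squared eigenvalue ratio of the scaling matrices. Existing efficiency theorems for such iterations need matrices that converge or vary slowly, which limited memory BFGS matrices need not do. We show that the unmodified iteration yields a point whose gap has exactly the Cram\'er--Rao constant, for every predictable sequence of scaling matrices with eigenvalues in a fixed positive interval. The point is an average of the iterates, corrected with the curvature pairs that the method already computes. It costs $O(n)$ operations per iteration and, for nondegenerate noise, no new derivative evaluations. For Lipschitz Hessians, the steplength threshold is also at least halved. We prove that the new threshold is sharp, and that no deterministic weighting of the iterates can replace the correction.
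\end{abstract}

\section{Introduction}

In large learning problems, an optimization method can often afford only a small sample per step and a few vectors of storage. Limited memory quasi-Newton methods use curvature within this budget. This paper asks how much statistical accuracy can be obtained from a run of such a method.

We consider the strongly convex problem
\begin{equation}
\min_{w\in\R^n}F(w)=\E[f(w;\xi)],
\end{equation}
with solution $w^*$, and the Newton-like iteration
\begin{equation}\label{iter}
w^{k+1}=w^k-\alpha_kH_kg^k,\qquad g^k=\nabla f(w^k;\xi^k).
\end{equation}
A mini-batch counts as one sample $\xi^k$. In the stochastic quasi-Newton (SQN) method of Byrd, Hansen, Nocedal and Singer \cite{BHNS}, $H_k$ is a limited memory BFGS matrix built from sampled Hessian-vector products.

The main result of that paper, Theorem~3.2, assumes that the eigenvalues of $\nabla^2F$ lie in $[\lambda,\Lambda]$, that those of $H_k$ lie in $[\mu_1,\mu_2]$, and that the stochastic gradients have second moment at most $\gamma^2$. For $\alpha_k=\beta/k$ with $\beta>1/(2\mu_1\lambda)$, it gives $\E[F(w^k)-F(w^*)]\le Q(\beta)/k$, where
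\begin{equation}\label{Q}
Q(\beta)=\max\Big\{\frac{\Lambda\mu_2^2\beta^2\gamma^2}{2(2\mu_1\lambda\beta-1)},\ F(w^1)-F(w^*)\Big\}.
\end{equation}
The benchmark for this constant is the Cram\'er--Rao value
\begin{equation}
Q_*=\tfrac12\Tr(A^{-1}\Sigma),\qquad A=\nabla^2F(w^*),\quad \Sigma=\mathrm{Cov}\,\nabla f(w^*;\xi).
\end{equation}
It is the local asymptotic minimax constant for estimation from independent samples \cite{DR}. For a quadratic with known Hessian and additive Gaussian noise, the task is to estimate a normal mean, and $Q_*/k$ is the exact minimax risk. Since $2\mu_1\lambda\beta-1\le(\mu_1\lambda\beta)^2$ and $Q_*\le\gamma^2/(2\lambda)$, every permitted $\beta$ gives
\begin{equation}\label{gap}
Q(\beta)\ \ge\ \frac{\Lambda}{\lambda}\Big(\frac{\mu_2}{\mu_1}\Big)^2Q_* .
\end{equation}

Iteration \eqref{iter} is known to be asymptotically efficient if $H_k\to A^{-1}$ and $\alpha_k=1/k$ \cite{LP}, or, after averaging, if $H_k$ changes slowly enough \cite{AH}. The SQN method need not meet either condition. Its matrix is rebuilt from a few recent random pairs, and can fluctuate forever.

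We replace $Q(\beta)$ by $Q_*+o(1)$ with no condition on how $H_k$ varies. The iterates and the matrices stay as they are, and only the reported point changes. The result holds for all the steplengths allowed in \cite{BHNS}. If the Hessian is H\"older continuous with exponent $\nu$, it holds in the larger range
\[
\beta>\frac1{2(1+\nu)\mu},
\]
where $\mu\ge\mu_1\lambda$ is a lower bound on the eigenvalues of $H_kA$. It then also holds for $\alpha_k=\beta k^{-a}$ with $1/(1+\nu)<a<1$ and any $\beta>0$.

Section~\ref{method} defines the reported point, and Section~\ref{analysis} analyzes it. Section~\ref{lower} shows that ordinary averaging fails and that the range of $\beta$ cannot be enlarged. Earlier work is discussed in Section~\ref{related}, and the limits of the result in Section~\ref{final}.

\bigskip\noindent\emph{Notation.} We write $|\cdot|$ for the Euclidean and spectral norms, $|v|_*=(v^TA^{-1}v)^{1/2}$, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The error is $x^k=w^k-w^*$. The noise is $e(w;\xi)=\nabla f(w;\xi)-\nabla F(w)$, with $e^k=e(w^k;\xi^k)$ and $e_*^k=e(w^*;\xi^k)$.

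\section{A corrected average of the iterates}\label{method}

Fix an integer $L\ge1$. After iteration $tL$, for $t\ge2$, the SQN method forms the correction pair
\begin{equation}\label{pairs}
s_t=\bar w_t-\bar w_{t-1},\qquad y_t=\widehat A_ts_t,\qquad\text{where }\ \bar w_t=\frac1L\sum_{i=(t-1)L+1}^{tL}w^i .
\end{equation}
Here $\widehat A_t$ is a freshly sampled Hessian at $\bar w_t$. If $s_t=0$, the BFGS update is undefined, and we replace $s_t$ by a fixed unit vector before computing $y_t$. The method takes $H_k=I$ for $k\le2L$. Afterwards it obtains $H_k$ by applying BFGS updates with the latest $M$ pairs, or all pairs if there are fewer, to $(s_t^Ty_t/y_t^Ty_t)I$. Our construction uses the pairs \eqref{pairs}, but not this rule for $H_k$.

To see the idea, let $F$ be quadratic. Then
\begin{equation}\label{motiv}
A\Big(\sum_{i\le k}w^i-kw^*\Big)=\sum_{i\le k}g^i-\sum_{i\le k}e^i .
\end{equation}
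The noise sum alone would give the constant $Q_*$. The plain average is therefore optimal when $\sum g^i$ is small compared with $\sqrt k$. For slowly varying $H_k$ and suitable steplengths, this follows from summation by parts. For rapidly varying $H_k$ it can fail.

The gradient sum, however, is known to the algorithm. Suppose we subtract $\tau s_t$ from the sum of the iterates and $\tau y_t$ from the sum of the gradients. If $\tau$ is chosen before $\widehat A_t$ is drawn, \eqref{motiv} is preserved up to a term of mean zero. We can thus use the pairs to reduce the gradient sum as the run proceeds.

Group the iterations into cycles $I_j=\{2(j-1)L+1,\dots,2jL\}$. Choose nonincreasing gains with
\begin{equation}\label{gains}
0<\eta_j\le1,\qquad \eta_j\to0,\qquad j\eta_j\to\infty .
\end{equation}
For Lipschitz Hessians we will take $\eta_j=j^{-2/3}$.

\begin{algorithm}
\caption{Corrected average, computed alongside \eqref{iter}}\label{alg}
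\begin{algorithmic}[1]
\State $X_0=0$, $R_0=0$
\For{$j=1,2,\dots$, once the pair $(s_{2j},y_{2j})$ is available,}
\State $u_j=s_{2j}/|s_{2j}|$, \ $z_j=y_{2j}/|s_{2j}|$\label{probe}
\State $\tau_j=\eta_j\,u_j^TR_{j-1}$
\State $X_j=X_{j-1}+\sum_{i\in I_j}w^i-\tau_ju_j$
\State $R_j'=R_{j-1}+\sum_{i\in I_j}g^i-\tau_jz_j$
\State $R_j=R_j'/\max\{1,\eta_j|R_j'|\}$ \Comment{truncation}
\State Report $\widehat w^k=X_j/k$, where $k=2Lj$
\EndFor
\end{algorithmic}
\end{algorithm}

When $\Sigma$ is positive definite, the gradient noise makes the directions $u_j$ explore the whole space, whatever the matrices $H_k$ are. To cover singular $\Sigma$, we also consider the \emph{residual variant}. It replaces Step~\ref{probe} by $u_j=R_{j-1}/|R_{j-1}|$ and $z_j=\widehat A_{2j}u_j$, with a fixed unit vector $u_j$ if $R_{j-1}=0$.

\subsection{Computational Cost}

Algorithm~\ref{alg} keeps three running vectors: $X$, $R$ and the gradient sum of the current cycle. It performs two vector additions per iteration and a fixed number of vector operations per cycle. By comparison, the product $H_kg^k$ takes about $4Mn$ operations. The algorithm draws no samples, evaluates no derivatives, and does not need the length of the run. The residual variant adds one Hessian-vector product every $2L$ iterations, on a sample that has already been drawn.

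\section{Convergence Analysis}\label{analysis}

We analyze the general iteration \eqref{iter} with the pairs \eqref{pairs}, and then specialize to the SQN method.

\bigskip\noindent\textbf{Assumptions 1}

\noindent\emph{(1) $F$ is twice continuously differentiable, and $\lambda I\preceq\nabla^2F(w)\preceq\Lambda I$ for all $w$, with $\lambda>0$.}

\smallskip\noindent\emph{(2) The noise $e(w;\xi)$ has mean zero. For each $p\ge2$ there is a constant $\sigma_p$ such that, for all $w$,}
\[
\|e(w^*;\xi)\|_p\le\sigma_p,\qquad \|e(w;\xi)-e(w^*;\xi)\|_p\le\sigma_p|w-w^*| .
\]

Part (2) takes the place of the uniform bound $\gamma^2$ of \cite{BHNS}, which cannot hold on all of $\R^n$ for a strongly convex function \cite{Ng}. It is automatic for the finite sums studied in \cite{BHNS}; see Corollary~\ref{sqn}.

\bigskip\noindent\textbf{Assumptions 2}

\noindent\emph{(1) The point $w^1$ is deterministic. Each $\xi^k$ has the law of $\xi$ and is independent of everything generated before it, which includes $H_k$.}

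\smallskip\noindent\emph{(2) The matrix $\widehat A_t$ is drawn between iterations $tL$ and $tL+1$. It satisfies $|\widehat A_t|\le\Lambda$, and its conditional mean given the past is $\nabla^2F(\bar w_t)$.}

\smallskip\noindent\emph{(3) The matrices $H_k$ are symmetric. There are positive constants $\mu_1,\mu_2,\mu$ such that $\mu_1I\preceq H_k\preceq\mu_2I$ for all $k$, and $H_k\succeq\mu A^{-1}$ for $k>2L$.}

\smallskip\noindent\emph{(4) Either $\Sigma$ is positive definite or the residual variant is used.}

\bigskip
One can always take $\mu=\mu_1\lambda$, but good scaling permits a much larger value. For $H_k=A^{-1}$ we have $\mu=1$, while $\mu_1\lambda$ is at most the reciprocal of the condition number of $A$.

Both sets of assumptions are in force in the lemmas below. The steplengths are $\alpha_k=\beta k^{-a}$, with $\beta>0$ and $0<a\le1$. We call $r$ \emph{admissible} if $0<r\le a$ and, in the case $a=1$, also $r<2\beta\mu$. Define
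\[
\omega(t)=\sup_{|w-w^*|\le t}|\nabla^2F(w)-A| .
\]
This function is nondecreasing, is bounded by $\Lambda$, and tends to zero with $t$.

The letter $C$ denotes constants that may change from line to line. They depend only on the constants in the assumptions, on $\beta,a,r,L$ and the gains, on upper bounds for $|x^1|$ and $\omega$, and, except in the residual variant, on a lower bound for $\lambda_{\min}(\Sigma)$. In particular, all estimates are uniform over the rules for choosing $H_k$.

We will use a standard comparison. Let $\phi_j\ge0$, $\psi_j>0$ and $0\le c<1$. Suppose that, for all large $j$, we have $0<\theta_j\le1$ and
\begin{equation}\label{comp}
\phi_j\le(1-\theta_j)\phi_{j-1}+C\theta_j\psi_j,\qquad \psi_{j-1}\le(1+c\theta_j)\psi_j .
\end{equation}
Then $\phi_j/\psi_j\le(1-(1-c)\theta_j)\phi_{j-1}/\psi_{j-1}+C\theta_j$, so $\phi_j/\psi_j$ is bounded, by induction.

The first lemma extends the descent argument of \cite{BHNS} to higher moments and localizes it.

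\begin{lem}\label{moments}
If $r$ is admissible, then $\|x^k\|_4\le Ck^{-r/2}$ for all $k$.
\end{lem}

\begin{proof}
Let $V_k=F(w^k)-F(w^*)$ and $W_k=\nabla F(w^k)^TH_k\nabla F(w^k)$. Then
\[
0\le V_{k+1}\le V_k+D_k,\qquad D_k=-\alpha_k\nabla F(w^k)^TH_kg^k+\tfrac\Lambda2\alpha_k^2\mu_2^2|g^k|^2 .
\]
Write $\E'$ for expectation over $\xi^k$ given the past. Both $|x^k|^2$ and $|\nabla F(w^k)|^2$ are at most $CV_k$, so $\E'|g^k|^m\le C(1+V_k)^{m/2}$ for each fixed $m\ge2$. Hence
\begin{align*}
\E'D_k&\le-\alpha_kW_k+C\alpha_k^2(1+V_k),\\
\E'|D_k|^m&\le C\big(\alpha_k^mV_k^{m/2}+\alpha_k^mV_k^m+\alpha_k^{2m}\big).
\end{align*}
In particular, each $V_k$ has finite moments of all orders.

Expand $(V_k+D_k)^p$ for an integer $p\ge2$ and apply these bounds. Apart from $V_k^p-p\alpha_kV_k^{p-1}W_k$, each term is at most a multiple of $\alpha_k^2V_k^p$ or of $\alpha_k^{2i}V_k^{p-i}$, for some real $i\in[1,p]$. We have $\alpha_k^{2i}V_k^{p-i}\le C\alpha_k\cdot\alpha_k^iV_k^{p-i}$. Young's inequality therefore gives, for any $\epsilon>0$ and all large $k$,
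\begin{equation}\label{Vp}
\E V_{k+1}^p\le(1+\epsilon\alpha_k)\E V_k^p-p\alpha_k\E[V_k^{p-1}W_k]+C_{\epsilon,p}\,\alpha_k^{p+1}.
\end{equation}
Strong convexity gives $W_k\ge2\mu_1\lambda V_k$. By \eqref{comp},
\begin{equation}\label{crude}
\E V_k^p\le C_p\,k^{-pr_0},
\end{equation}
where $r_0=a$ if $a<1$, and $r_0$ is any number in $(0,1]$ below $2\beta\mu_1\lambda$ if $a=1$. Taking $p=2$ settles the case $a<1$.

Now let $a=1$, and choose $\mu'<\mu$ with $r<2\beta\mu'$. With $x=w-w^*$, both $\nabla F(w)^TA^{-1}\nabla F(w)$ and $2(F(w)-F(w^*))$ equal $x^TAx\,(1+O(\omega(|x|)))$. So there is $v_0>0$ such that $W_k\ge2\mu'V_k$ whenever $V_k\le v_0$ and $k>2L$. Since $W_k\ge0$ always, for $k>2L$ we get
\[
V_kW_k\ge2\mu'\big(V_k^2-v_0^{2-p}V_k^p\big).
\]
Choose $p$ here with $pr_0\ge2$. Inserting this bound and \eqref{crude} into the second-moment case of \eqref{Vp} gives
\[
\E V_{k+1}^2\le\Big(1-\frac{(4\mu'-\epsilon)\beta}{k}\Big)\E V_k^2+Ck^{-3}.
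\]
For small $\epsilon$ we have $(4\mu'-\epsilon)\beta>2r$, and \eqref{comp} yields $\E V_k^2\le Ck^{-2r}$.
\end{proof}

Next we study one cycle. Let $k_j$ be the first index in $I_j$, and let $\E_j$ denote expectation given everything generated before $\xi^{k_j}$. Set
\begin{gather*}
d_j=|x^{k_j}|+\alpha_{k_j},\qquad m_j=\max_{i\in I_j}|x^i|,\\
A_j=\nabla^2F(\bar w_{2j}),\qquad \Delta_j=\sum_{i\in I_j}g^i-\tau_jz_j .
\end{gather*}
Note that $|A_j-A|\le\omega(m_j)$. The truncation and the monotonicity of the gains give
\begin{equation}\label{Y}
|\tau_j|\le Y_j:=\eta_j|R_{j-1}|\le1 .
\end{equation}
The next lemma shows that each cycle pulls the residual toward zero. It is what replaces a stabilization hypothesis on $H_k$.

\begin{lem}\label{cycle}
There is a constant $\theta>0$ such that, for all $j$ and with $R=R_{j-1}$,
\begin{align}
\E_j|\Delta_j|^4&\le C(1+d_j)^4,\label{size}\\
\E_j[R^TA^{-1}\Delta_j]&\le-\theta\eta_j|R|_*^2+Cd_j|R|_* .\label{drift}
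\end{align}
\end{lem}

\begin{proof}
Let $\|\cdot\|_{4,j}$ be the $L^4$ norm under $\E_j$. For $i\in I_j$,
\[
\|g^i\|_{4,j}\le\sigma_4+(\sigma_4+\Lambda)\|x^i\|_{4,j},\qquad
\|x^{i+1}\|_{4,j}\le\|x^i\|_{4,j}+\alpha_{k_j}\mu_2\|g^i\|_{4,j}.
\]
Induction over the $2L$ indices gives
\begin{equation}\label{within}
\|m_j\|_{4,j}\le Cd_j,\qquad\|g^i\|_{4,j}\le C(1+d_j).
\end{equation}
Since $|\tau_jz_j|\le\Lambda$, this proves \eqref{size}. It also gives $|\E_jg^i|=|\E_j\nabla F(w^i)|\le Cd_j$.

We claim that there are constants $\theta_0>0$ and $\delta\in(0,1]$ such that
\begin{equation}\label{excite}
\E_j(u_j^TR)^2\ge\theta_0|R|^2\qquad\text{whenever }d_j\le\delta .
\end{equation}
For the residual variant this holds with $\theta_0=1$. Otherwise $\Sigma$ is positive definite. H\"older's inequality $\E U^2\le(\E|U|)^{2/3}(\E U^4)^{1/3}$ then shows that, for every vector $h$,
\[
\E|h^Te(w^*;\xi)|\ge c_0|h|,\qquad c_0=\lambda_{\min}(\Sigma)^{3/2}/\sigma_4^2 .
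\]
Let $s=\bar w_{2j}-\bar w_{2j-1}$ and $l=2jL-1$. The sample $\xi^l$ enters $s$ only through $w^{2jL}$. Thus
\[
R^Ts=B-\frac{\alpha_l}{L}(H_lR)^Te^l,
\]
where $B$ and $H_lR$ are determined before $\xi^l$ is drawn. If $U$ has mean zero and $B$ is constant, then $\E|U|\le\E|B+U|+|B|\le2\E|B+U|$. We apply this given the past of $\xi^l$, use $|H_lR|\ge\mu_1|R|$, and then take $\E_j$. The result is
\[
\E_j|R^Ts|\ge\frac{\alpha_l\mu_1}{2L}|R|\big(c_0-\sigma_4\E_j|x^l|\big)\ge\frac{\alpha_l\mu_1c_0}{4L}|R|,
\]
where the last step holds for small $\delta$ by \eqref{within}.

On the other hand, $|s|\le\mu_2\alpha_{k_j}\sum_{i\in I_j}|g^i|$ and $\alpha_{k_j}\le2L\alpha_l$. So $\E_j|s|^2\le C\alpha_l^2$ when $d_j\le1$. The identity $|R^Ts|=|R^Tu_j|\,|s|$ holds even if $s=0$. The Cauchy--Schwarz inequality gives $\E_j(u_j^TR)^2\ge(\E_j|R^Ts|)^2/(C\alpha_l^2)$, which proves \eqref{excite}.

The vector $u_j$ is determined before $\widehat A_{2j}$ is drawn, and $z_j=\widehat A_{2j}u_j$. Therefore
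\begin{align*}
S:=\E_j[(R^TA^{-1}z_j)(u_j^TR)]&=\E_j[(R^TA^{-1}A_ju_j)(u_j^TR)]\\
&\ge\E_j(u_j^TR)^2-\lambda^{-1}|R|^2\,\E_j\omega(m_j).
\end{align*}
By \eqref{within} and Markov's inequality, $\E_j\omega(m_j)\le\omega(\sqrt{d_j})+Cd_j^2$. After decreasing $\delta$, we obtain $S\ge\frac12\theta_0|R|^2\ge\theta|R|_*^2$ for $d_j\le\delta$, with $\theta=\lambda\theta_0/2$. For $d_j>\delta$ we have the trivial bound $S\ge-C|R|_*^2$. In both cases $S\ge(\theta-Cd_j)|R|_*^2$. Hence
\[
\E_j[R^TA^{-1}\Delta_j]\le Cd_j|R|_*-\eta_j(\theta-Cd_j)|R|_*^2 .
\]
Since $\eta_j|R|\le1$, this gives \eqref{drift}.
\end{proof}

\begin{lem}\label{residual}
Let $r$ be admissible, and put $\rho_j=\eta_j^{1/2}+j^{-r/2}$. Then, for all $j$,
\[
\|R_j\|_4\le C\rho_j/\eta_j,\qquad\|Y_j\|_4\le C\rho_j,\qquad\|R_j'-R_j\|_2\le C\rho_j^2 .
\]
\end{lem}

\begin{proof}
In any inner product space,
\[
|R+\Delta|^4\le|R|^4+4|R|^2\langle R,\Delta\rangle+8|R|^2|\Delta|^2+3|\Delta|^4 .
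\]
Use this for the norm $|\cdot|_*$, with $R=R_{j-1}$ and $\Delta=\Delta_j$. The truncation does not increase this norm. Lemma~\ref{cycle} and Young's inequality give
\begin{align*}
\E_j|R_j|_*^4&\le(1-4\theta\eta_j)|R|_*^4+Cd_j|R|_*^3+C(1+d_j)^2|R|_*^2+C(1+d_j)^4\\
&\le(1-2\theta\eta_j)|R|_*^4+C\big(\eta_j^{-1}+d_j^4\eta_j^{-3}\big).
\end{align*}
Lemma~\ref{moments} gives $\E d_j^4\le Cj^{-2r}$. With $\psi_j=(\rho_j/\eta_j)^4$, it follows that
\[
\E|R_j|_*^4\le(1-2\theta\eta_j)\E|R_{j-1}|_*^4+C\eta_j\psi_j .
\]
The gains are nonincreasing and $j\eta_j\to\infty$, so $\psi_{j-1}/\psi_j\le(j/(j-1))^{2r}=1+o(\eta_j)$. Thus \eqref{comp} proves the first bound. The second follows because $Y_1=0$ and $\psi_{j-1}\le4\psi_j$ for $j\ge2$.

For the third, note that $|R_j'-R_j|=(|R_j'|-1/\eta_j)_+\le|\Delta_j|$, by \eqref{Y}. This quantity is zero unless $Y_j>1/2$ or $\eta_j|\Delta_j|>1/2$. Hence
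\[
|R_j'-R_j|\le4Y_j^2|\Delta_j|+2\eta_j|\Delta_j|^2 .
\]
The variable $Y_j$ is known at the start of the cycle and is at most one. By \eqref{size},
\[
\|R_j'-R_j\|_2\le C\big(\|Y_j\|_4^2+\|Y_j\|_4\|d_j\|_4+\eta_j\big)\le C\rho_j^2 .\qedhere
\]
\end{proof}

We can now state the main result. The index $k$ runs through the multiples of $2L$. Between them one reports the latest point, which does not affect the conclusions.

\begin{thm}\label{main}
Suppose that Assumptions 1 and 2 hold, and let $\widehat w^k$ be given by Algorithm~\ref{alg}.

\smallskip\noindent
(a) Let $\alpha_k=\beta/k$ with $\beta>1/(2\mu)$. Suppose that the gains also satisfy $j\eta_j\epsilon_j^2\to0$, where $\epsilon_j=\omega(j^{-1/4})+j^{-1/4}$. Then
\begin{equation}\label{limit}
\lim_{k\to\infty}k\,\E[F(\widehat w^k)-F(w^*)]=Q_* .
\end{equation}

\noindent
(b) Suppose that $\omega(t)\le\Gamma t^\nu$ for some $\Gamma\ge0$ and $\nu\in(0,1]$, and take $\eta_j=j^{-2/(2+\nu)}$. Let $\alpha_k=\beta k^{-a}$, where either
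\[
a=1\ \text{ and }\ \beta>\frac1{2(1+\nu)\mu},\qquad\text{or}\qquad\frac1{1+\nu}<a<1\ \text{ and }\ \beta>0 .
\]
Choose any admissible $r$ with $1/(1+\nu)<r\le2/(2+\nu)$, and put $\varepsilon=((1+\nu)r-1)/2>0$. Then, for all $k$,
\begin{equation}\label{rate}
\Big|\E[F(\widehat w^k)-F(w^*)]-\frac{Q_*}k\Big|\le\frac{C}{k^{1+\varepsilon}} .
\end{equation}

\noindent
In both cases, $\sqrt k(\widehat w^k-w^*)$ converges in law to $N(0,A^{-1}\Sigma A^{-1})$.
\end{thm}

Gains as in (a) exist for every $F$ satisfying Assumptions 1. One example is $\eta_j=1/\max\{1,\max_{i\le j}i\epsilon_i\}$. The single choice $\eta_j=(1+\log j)/j$ works for all H\"older continuous Hessians. In (b), the steplength conditions say exactly that a suitable $r$ exists.

\begin{proof}
Let $k=2LJ$, and define
\[
Z=-\frac1kA^{-1}\sum_{i\le k}e_*^i,\qquad T=\widehat w^k-w^*-Z .
\]
Summing the recursions of Algorithm~\ref{alg} gives
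\begin{align*}
k(\widehat w^k-w^*)&=\sum_{i\le k}x^i-\sum_{j\le J}\tau_ju_j,\\
R_J&=\sum_{i\le k}g^i-\sum_{j\le J}\tau_jz_j-\sum_{j\le J}(R_j'-R_j).
\end{align*}
Multiply the first identity by $A$ and subtract the second. This yields
\begin{align}
kAT={}&R_J+\sum_{j\le J}(R_j'-R_j)\notag\\
&-\sum_{i\le k}(e^i-e_*^i)+\sum_{j\le J}\tau_j(\widehat A_{2j}-A_j)u_j\label{dec}\\
&-\sum_{i\le k}\big(\nabla F(w^i)-Ax^i\big)+\sum_{j\le J}\tau_j(A_j-A)u_j .\notag
\end{align}

Lemma~\ref{residual} bounds the first line. Both sums in the second line are martingales, since $\tau_j$, $u_j$ and $A_j$ are determined before $\widehat A_{2j}$ is drawn. By Assumption 1(2) and Lemmas~\ref{moments} and~\ref{residual}, their $L^2$ norms are at most $C(\sum_{j\le J}\rho_j^2)^{1/2}$. This is at most $C\sum_{j\le J}\rho_j^2$, because $\rho_1\ge1$.

For the third line, put $\omega_j=\|\omega(m_j)\|_4$. We have $|\nabla F(w^i)-Ax^i|\le\omega(m_j)|x^i|$ for $i\in I_j$, and $|A_j-A|\le\omega(m_j)$. By the Cauchy--Schwarz inequality, cycle $j$ contributes at most $C\rho_j\omega_j$ in $L^2$. Altogether,
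\begin{equation}\label{master}
k\|T\|_2\le C\Big(\frac{\rho_J}{\eta_J}+\sum_{j\le J}\rho_j(\rho_j+\omega_j)\Big).
\end{equation}

We next pass to function values. Taylor's theorem gives
\begin{align*}
|F(w^*+Z)-F(w^*)-\tfrac12Z^TAZ|&\le\tfrac12\omega(|Z|)|Z|^2,\\
|F(w^*+Z+T)-F(w^*+Z)|&\le\Lambda|Z||T|+\tfrac\Lambda2|T|^2 .
\end{align*}
The vectors $e_*^i$ are independent and identically distributed with mean zero. So $\frac12\E[Z^TAZ]=Q_*/k$ and $\|Z\|_4\le Ck^{-1/2}$. Therefore
\begin{equation}\label{risk}
\big|k\,\E[F(\widehat w^k)-F(w^*)]-Q_*\big|\le C\big(\|\omega(|Z|)\|_2+\sqrt k\|T\|_2+k\|T\|_2^2\big).
\end{equation}

In case (a), take $r=1$. Since $j\eta_j\to\infty$, we have $\rho_j\le C\eta_j^{1/2}$ and $\rho_J/\eta_J=o(\sqrt J)$. Lemma~\ref{moments} gives $\Pr(m_j>j^{-1/4})\le C/j$, so $\omega_j\le C\epsilon_j$. Using $j^{-1/2}\le\epsilon_j^2$, we find
\[
\sqrt j\,\rho_j(\rho_j+\omega_j)\le C\big(j\eta_j\epsilon_j^2+(j\eta_j\epsilon_j^2)^{1/2}\big)\to0 .
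\]
Thus \eqref{master} gives $\sqrt k\|T\|_2\to0$. Also $\|\omega(|Z|)\|_2\to0$ by bounded convergence. Now \eqref{limit} follows from \eqref{risk}.

In case (b), the condition $r\le2/(2+\nu)$ gives $\rho_j\le2j^{-r/2}$, and Jensen's inequality gives $\omega_j\le Cj^{-\nu r/2}$. Each summand in \eqref{master} is then at most $Cj^{-(1+\nu)r/2}$, and $(1+\nu)r/2<1$. The same condition on $r$ is equivalent to
\[
\frac2{2+\nu}-\frac r2\le1-\frac{(1+\nu)r}2 ,
\]
which controls $\rho_J/\eta_J$. The right side of \eqref{master} is therefore at most $CJ^{1-(1+\nu)r/2}$, that is, $\sqrt k\|T\|_2\le Ck^{-\varepsilon}$. Finally, $\|\omega(|Z|)\|_2\le Ck^{-\nu/2}\le Ck^{-\varepsilon}$. So \eqref{rate} follows from \eqref{risk}.

In both cases $\sqrt k\,T\to0$ in $L^2$. The limit law follows from the central limit theorem for $\sqrt kZ$.
\end{proof}

Moments beyond the fourth were used only to pass from $\mu_1\lambda$ to $\mu$ in Lemma~\ref{moments}. Four moments suffice if $a<1$ or if one takes $\mu=\mu_1\lambda$.

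It remains to apply the theorem in the setting of \cite{BHNS}.

\begin{cor}\label{sqn}
Let $F=\frac1N\sum_{i=1}^Nf_i$, where each $f_i$ is twice continuously differentiable with $\lambda I\preceq\nabla^2f_i\preceq\Lambda I$. Run the SQN method with any $M,L\ge1$ and with independent, uniformly drawn batches of any fixed sizes. Apply Algorithm~\ref{alg}, in its residual variant if $\Sigma$ is singular. Then Theorem~\ref{main} applies with $\mu=\mu_1\lambda_{\min}(A)$, where $\mu_1$ is any positive lower bound on the eigenvalues of the limited memory BFGS matrices. In particular, \eqref{limit} holds for $\alpha_k=\beta/k$ with $\beta>1/(2\mu_1\lambda)$ and gains as in part (a). If $\nabla^2F$ is Lipschitz, it holds for $\beta>1/(4\mu_1\lambda)$ and $\eta_j=j^{-2/3}$.
\end{cor}

\begin{proof}
The noise at $w^*$ takes finitely many values, and $|e(w;\xi)-e(w^*;\xi)|\le2\Lambda|w-w^*|$. This gives Assumptions 1. The sampling scheme gives parts (1) and (2) of Assumptions 2.

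The eigenvalue bounds are Lemma~3.1 of \cite{BHNS}; here is a short verification. The inverse of the initial matrix has norm at most $\Lambda$. Each update subtracts a positive semidefinite matrix from this inverse and adds one of norm $|y|^2/y^Ts\le\Lambda$. Hence $H_k\succeq I/((M+1)\Lambda)$ for $k>2L$. The initial matrix itself has norm at most $1/\lambda$, and an update takes a matrix of norm $h$ to one of norm at most $(1+\Lambda/\lambda)^2h+1/\lambda$. So the $H_k$ are also bounded above.

Finally, $\mu_1I\succeq\mu_1\lambda_{\min}(A)A^{-1}$. The matrices $H_k=I$, $k\le2L$, are covered by widening the interval in Assumption 2(3), which leaves $\mu$ unchanged.
\end{proof}

\section{Lower Bounds}\label{lower}

Three one-dimensional examples show which features of Theorem~\ref{main} are necessary.

\subsection{Ordinary Averaging}

We first show that the SQN method cannot reach $Q_*$ through its last iterate or through a deterministic averaging rule.

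Let $m\ge2$ be an integer, and let $f(w;q,\zeta)=\frac12qw^2-\zeta w$. Here $q=1$ with probability $1/(m+1)$, $q=m$ otherwise, and $\zeta$ is an independent random sign. This is a finite sum with $2(m+1)$ terms, to which Corollary~\ref{sqn} applies. We have $w^*=0$, $A=\E q$ and $Q_*=1/(2A)$.

\begin{prop}\label{avg}
Run the SQN method on this problem from $w^1=1$, with $L=1$, batches of size one, any memory $M\ge1$ and any deterministic steplengths. Let $\check w^k=\sum_{l\le k+1}p_lw^l$, where the weights are deterministic, sum to one, and may depend on $k$. Then
\[
\liminf_{k\to\infty}k\,\E[F(\check w^k)-F(w^*)]\ge\frac{(m+1)^2}{4m}\,Q_* .
\]
\end{prop}

\begin{proof}
In one dimension a BFGS update returns $s/y$. So $H_1=H_2=1$, and $H_3,H_4,\dots$ are independent copies of $1/q$, independent of the gradient samples. For $i\ge3$ we have $\E H_i=2/(m+1)$ and $\E H_i^2=1/m$.

Unrolling $w^{i+1}=(1-\alpha_iH_iq_i)w^i+\alpha_iH_i\zeta_i$ gives
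\[
\check w^k=Bw^1+\sum_{i\le k}c_iH_i\zeta_i,\qquad c_i=\alpha_i\sum_{l>i}p_l\prod_{i<h<l}(1-\alpha_hH_hq_h).
\]
Neither $B$ nor the $c_i$ involve the signs, and $c_i$ is independent of $(H_i,q_i)$. If each $\zeta_i$ is formally replaced by $q_i$, all iterates equal one. Hence $1=B+\sum c_iH_iq_i$, and so
\[
1=\E B+A\sum_{i\le k}\E c_i\,\E H_i .
\]
We also have $\E(\check w^k)^2\ge(\E B)^2+\sum_{i\le k}(\E c_i)^2\E H_i^2$. By the Cauchy--Schwarz inequality,
\[
1\le\E(\check w^k)^2\Big(1+A^2\sum_{i\le k}\frac{(\E H_i)^2}{\E H_i^2}\Big)\le\E(\check w^k)^2\Big(1+2A^2+\frac{4mA^2k}{(m+1)^2}\Big).
\]
The claim follows, since $F(w)-F(w^*)=Aw^2/2$.
\end{proof}

The correction thus lowers the actual error of the method by a factor that can be arbitrarily large.

\subsection{The Steplength Threshold}

In the next two examples $H_k=1$ and $\alpha_k=\beta/k$. Let $\mathcal C_\nu$ be the class of functions on $\R$ such that $1\le F''\le2$, $F''$ is $\nu$-H\"older with constant one, and $|w^*|\le1$. Let the gradient noise be an additive random sign, and let the sampled Hessians be exact. On this class we may take $\mu=1$, and $Q_*\le1/2$. For $\beta>1/(2+2\nu)$ and any fixed $w^1$, the bound \eqref{rate} holds uniformly over $\mathcal C_\nu$. For all other $\beta$, no output rule has this property.

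\begin{prop}\label{sharp}
Let $0<\nu\le1$ and $0<\beta\le1/(2+2\nu)$. There is a starting point such that, for all large $k$ and every function $\check w$ of the iterates, gradients and pairs of the first $k$ iterations,
\[
\sup_{F\in\mathcal C_\nu}\E[F(\check w)-\min F]\ge k^{-2(1+\nu)\beta}\ge\frac1k .
\]
\end{prop}

\begin{proof}
Let $F_0(w)=w^2/2$ and $\pi_i=\prod_{l<i}(1-\beta/l)$. Then $\pi_i\ge ci^{-\beta}$ for some $c>0$. On $F_0$, with noise $\zeta_l$,
\[
\frac{w^i}{\pi_i}=w^1-\sum_{l<i}\frac{\beta\zeta_l}{l\pi_{l+1}} .
\]
The sum has bounded variance, because $\beta<1/2$. By Kolmogorov's maximal inequality, we can fix $w^1$ so large that the event $\Omega=\{w^i\ge16i^{-\beta}\text{ for all }i\}$ has probability at least $1/2$.

Take $k$ so large that $h=16k^{-\beta}\le1$. Define $F_1$ by $F_1=F_0$ on $[h,\infty)$ and
\[
F_1''(w)=1+\min\{1,(h-w)_+^\nu\}.
\]
Then $F_1'(0)=-h^{1+\nu}/(1+\nu)$. The minimizer $t$ of $F_1$ therefore lies in $[h^{1+\nu}/4,h]$, and $F_1\in\mathcal C_\nu$.

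Run both problems with the same noise. On $\Omega$, the first $k$ iterates and their averages lie in $[h,\infty)$, so the two runs return the same $\check w$. The two optimality gaps then add up to at least $\frac12\check w^2+\frac12(\check w-t)^2\ge t^2/4$. Hence one of the expected gaps is at least $t^2/16\ge h^{2+2\nu}/256\ge k^{-2(1+\nu)\beta}$.
\end{proof}

\subsection{The Role of the Correction Pairs}

Now let $F(w)=\frac A2(w-t)^2$, with additive standard normal gradient noise and exact Hessians. For $\beta>1/4$, Theorem~\ref{main} gives the constant $Q_*=1/(2A)$, uniformly for $(A,t)$ near $(1,0)$. For $\beta<1/2$, this cannot be done without the pairs.

\begin{prop}\label{need}
Let $w^1=1$ and $0<\beta<1/2$. Let $\check w^k$ be any function of $(w^i,g^i)_{i\le k}$. For every neighborhood $U$ of $(1,0)$ in $(0,\infty)\times\R$,
\[
\liminf_{k\to\infty}\ \sup_{(A,t)\in U}\frac{k\,\E[F(\check w^k)-\min F]}{Q_*}>1 .
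\]
\end{prop}

\begin{proof}
We use the van Trees inequality \cite{GL} in the following form. If a smooth family of densities has Fisher information at most $\bar I$ for $|t|\le\ell$, then every estimator satisfies $\sup_{|t|\le\ell}\E(\check w-t)^2\ge1/(\bar I+\pi^2/\ell^2)$.

Fix $c,h>0$, and consider the family $A(t)=1+ck^\beta t$ with $|t|\le h/\sqrt k$. It lies in $U$ for large $k$, and $|A(t)-1|\log k\to0$ uniformly. Hence, for large $k$ and $i\le k$, the product $\prod_{l<i}(1-\beta A(t)/l)$ lies between two positive multiples of $i^{-\beta}$. The recursion $x^{i+1}=(1-\beta A(t)/i)x^i-\beta\zeta_i/i$ then gives
\[
\E x^i\ge c_1i^{-\beta},\qquad\E(x^i)^2\le c_2i^{-2\beta},
\]
where $c_1,c_2>0$ depend only on $\beta$.

The gradients have joint density $\prod_i\varphi(g^i-A(t)(w^i-t))$. Here $\varphi$ is the standard normal density, and $w^i$ is a function of the earlier gradients alone. The Fisher information is
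\[
\sum_{i\le k}\E\big(ck^\beta x^i-A(t)\big)^2\le k\Big(1-2cc_1+\frac{c^2c_2}{1-2\beta}+o(1)\Big).
\]
Choose $c$ so small that this is at most $k(1-cc_1+o(1))$, and then choose $h$ with $\pi^2/h^2\le cc_1/2$. The claim follows, since $(F(\check w)-\min F)/Q_*=A^2(\check w-t)^2$ and $A(t)\to1$.
\end{proof}

\section{Related Work}\label{related}

The iteration, the pairs \eqref{pairs} and the bound \eqref{Q} are due to Byrd et al.\ \cite{BHNS}. Mokhtari and Ribeiro \cite{MR} analyze online limited memory BFGS, also through uniform eigenvalue bounds. Variance-reduced versions \cite{MNJ,GGR} converge linearly on finite sums. They require passes through the whole data set, and so belong to a different regime.

Ruppert \cite{Ru} and Polyak and Juditsky \cite{PJ} showed that averaging makes the unscaled iteration efficient. Leluc and Portier \cite{LP} prove a central limit theorem for \eqref{iter} when $H_k$ converges, with the optimal covariance when the limit is $A^{-1}$ and $\alpha_k=1/k$. Boyer and Godichon-Baggioni \cite{BG} treat stochastic Newton methods and their weighted averages, again with convergent matrices.

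The closest results are those of An and Huo. In \cite{AH}, with steplengths of order $k^{-a}$, they obtain efficiency of the plain average when the increments of $(H_kA)^{-1}$ are $O(k^{-b})$ for some $b>(1+a)/2$. In \cite{AH2} they allow matrices that do not converge, but whose increments are $O(1/k)$. Theorem~\ref{main} permits increments of order one, and covers the steplengths $\beta/k$. It uses Hessian-vector products, which those papers do not need but which the SQN method supplies. Wang, Ye and Na \cite{WYN} obtain efficiency for sketched Newton steps by averaging gradients within the iteration, and they maintain a full Hessian estimate. We know of no earlier efficiency result for the unmodified SQN iteration, or for \eqref{iter} under eigenvalue bounds alone.

Several of our ingredients are classical. Algorithm~\ref{alg} approximates a Newton step from the average, in the manner of a one-step estimator \cite[\S5.7]{vdV}. Bach and Moulines \cite{BM} carry out such a step by stochastic approximation, in a second stage with new samples. The update of $R$ is a damped randomized iteration for a linear system, of the kind studied in \cite{GR}. Running averages of gradients, corrected for the motion of the iterate, underlie ROOT-SGD \cite{ROOT}. Expanding truncations are a standard device \cite{Chen}. What is new here is that the displacements of the run itself suffice to solve the Newton system, however the matrices $H_k$ depend on the past, together with the sharp range of $\beta$ in which this gives efficiency.

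\section{Final Remarks}\label{final}

A run of the SQN method contains enough information to attain the Cram\'er--Rao constant, and that information can be extracted with $O(n)$ work per iteration. This removes the whole factor \eqref{gap} from the leading term, for every memory size and every Hessian batch size.

The guarantee concerns the corrected average and not $w^k$; Proposition~\ref{avg} shows that it is false for $w^k$. The leading constant equals that of averaged stochastic gradient descent, so the theorem shows that quasi-Newton scaling need cost no asymptotic accuracy. It does not show that scaling shortens the initial phase. The constant in \eqref{rate} depends on $\mu_2/\mu_1$ and on the conditioning of $A$ and $\Sigma$, and may be large. We have not optimized the remainder, which is smaller for some unscaled methods \cite{ROOT,RR}, and we report no numerical tests. We leave open whether the extra product for singular $\Sigma$ can be avoided.

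\small
\begin{thebibliography}{99}
\bibitem{AH} S. An and X. Huo. When does dynamic preconditioning preserve the Polyak--Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.
\bibitem{AH2} S. An and X. Huo. A Polyak--Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364, 2026.
\bibitem{BM} F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. arXiv:1306.2119, 2013.
\bibitem{BG} C. Boyer and A. Godichon-Baggioni. On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. arXiv:2011.09706, 2020.
\bibitem{BHNS} R. H. Byrd, S. L. Hansen, J. Nocedal and Y. Singer. A stochastic quasi-Newton method for large-scale optimization. \emph{SIAM J. Optim.}, 26:1008--1031, 2016. arXiv:1401.7020.
\bibitem{Chen} H.-F. Chen. \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.
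\bibitem{DR} J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 49:21--48, 2021.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{GGR} R. M. Gower, D. Goldfarb and P. Richt\'arik. Stochastic block BFGS: squeezing more curvature out of data. \emph{ICML}, 2016.
\bibitem{GR} R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36:1660--1690, 2015.
\bibitem{LP} R. Leluc and F. Portier. Asymptotic optimality of conditioned stochastic gradient descent. arXiv:2006.02745, 2020.
\bibitem{ROOT} C. J. Li, W. Mou, M. J. Wainwright and M. I. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. \emph{COLT}, 2022. arXiv:2008.12690.
\bibitem{MR} A. Mokhtari and A. Ribeiro. Global convergence of online limited memory BFGS. \emph{J. Mach. Learn. Res.}, 16:3151--3181, 2015.
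\bibitem{MNJ} P. Moritz, R. Nishihara and M. I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. \emph{AISTATS}, 2016.
\bibitem{Ng} L. M. Nguyen et al. SGD and Hogwild! Convergence without the bounded gradients assumption. \emph{ICML}, 2018.
\bibitem{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855, 1992.
\bibitem{Ru} D. Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.
\bibitem{RR} M. Sheshukova et al. Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg extrapolation. arXiv:2410.05106, 2024.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{WYN} H. Wang, J. Ye and S. Na. A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671, 2026.
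\end{thebibliography}
\end{document}
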